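# Nearly Tight Gradient-Vector Complexity of Solution Paths for Convex Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many products of a gradient matrix with a vector a randomized algorithm needs to compute $\varepsilon$-optimal solutions along a whole parameter path. The bounds concern smooth convex objectives with bounded gradients, and they are tight up to logarithmic factors in sufficiently high dimension. For families over the positive semidefinite matrices of unit trace whose gradient is Lipschitz in the parameter, the answer is $\tilde\Theta(\varepsilon^{-5/2})$. Hence the path scheme of Giesen, Jaggi and Laue, run with Hazan's method and Lanczos iterations, is nearly optimal in this model. For nuclear norm regularization paths with a loss that is smooth with respect to the nuclear norm, the answer is $\tilde\Theta(\varepsilon^{-2})$. If the loss is smooth in the Frobenius norm, as in matrix completion, a new algorithm computes the whole path with $\tilde O(\varepsilon^{-3/2})$ products, the worst-case cost of a single solution. Arithmetic other than the products is not counted.

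## 1 Introduction

We ask how much more work it takes to solve

$$\min_{X\in\mathbb S^{n\times n}} f_t(X)\quad\text{s.t.}\quad \operatorname{Tr}X=1,\ \ X\succeq0 \tag{1}$$

for every $t\in[0,1]$ than for one value of $t$, where the functions $f_t$ are smooth and convex. We ask the same for the regularization path of a smooth convex loss $f$,

$$\min_{Z\in\mathbb R^{n\times n}} f(Z)\quad\text{s.t.}\quad\|Z\|_*\le t. \tag{2}$$

**Motivation and Applications.** Giesen et al. [2012a] cover the path of Problem (1) by $O(1/\varepsilon)$ approximate solutions. They compute each by $O(1/\varepsilon)$ steps of the method of Hazan [2008], and each step needs an approximate eigenvector. With Lanczos iterations in place of the power method, an eigenvector takes $\tilde O(\varepsilon^{-1/2})$ gradient-vector products. The total is $\tilde O(\varepsilon^{-5/2})$.

Each of the three loops is known to be necessary on its own. It does not follow that their costs multiply, since one product can serve many parameter values. For example, Lanczos runs on separate diagonal blocks can all share the same products. Giesen et al. [2012a] also observed in matrix completion experiments that a whole path often costs little more than one solution.

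**Contributions.** We show that this observation fails for their general class of problems, and that it can be turned into a theorem for their main application. Let $G$ bound the spectral norm of the gradients, and let $\beta\le G$ be the smoothness constant. A single solution costs $\tilde O(Q)$ products, where

$$Q:=\frac{\beta}{\varepsilon}\sqrt{\frac G\varepsilon}.$$

For the whole path we prove the following.

| Class (Definition 1) | Products | Theorem |
|---|---|---|
| (I) Problem (1), gradient $L$-Lipschitz in $t$ | $\tilde\Theta\big((L/\varepsilon)\,Q\big)$ | 9 |
| (II) Problem (2), loss smooth in the nuclear norm | $\tilde\Theta\big(\sqrt{\beta/\varepsilon}\;Q\big)$ | 11 |
| (III) Problem (2), loss smooth in the Frobenius norm | $\tilde\Theta(Q)$ | 14 |

The new results are the lower bounds for (I) and (II) and the upper bound for (III). The lower bounds hold for all adaptive randomized algorithms and every representation of the path. They require $\varepsilon$ to be at most a small constant times $\beta$ (and $L$), and $n$ to be at least a constant times the bound itself. Accuracy is measured in objective value. For (I), the upper bound also guarantees the duality gap used by Giesen et al. [2012a].

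**Related Work.** Earlier lower bounds for approximate paths count pieces. Their number is $\Theta(1/\varepsilon)$ for gap-certified paths over the simplex [Giesen et al., 2012b], and $\Theta(1/\sqrt\varepsilon)$ for concavely parameterized problems [Giesen et al., 2012c]; see also [Ndiaye et al., 2019]. Combining the latter count with Hazan's method gives $\tilde O(\varepsilon^{-2})$ products, the best earlier bound for class (III) that we know.

For a single solution, rank $\Omega(1/\varepsilon)$ can be necessary [Jaggi, 2013]. Simchowitz et al. [2018] show that the top $r$ eigenvectors of a large matrix require $\Omega(r\log n/\sqrt{\mathrm{gap}})$ products. Related lower bounds treat linear systems [Braverman et al., 2020, Dereziński et al., 2026] and low-rank approximation [Bakshi and Narayanan, 2023, Zhang et al., 2026]. The single-solution bound $\Omega(Q)$ is of this known type, with $r\approx\beta/\varepsilon$. For a path, one must also force different parameter values to use different parts of a hidden eigenspace, while the gradient barely changes.

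**Notation.** We write $X\bullet Y=\operatorname{Tr}(X^\top Y)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and vectors carry the Euclidean norm. The letters $c,C$ denote small and large positive absolute constants, which we do not optimize. Throughout, $\varepsilon\le\beta\le G$ and $\varepsilon\le L$. Tildes hide powers of the logarithms of $n$, $G/\varepsilon$, $L/\varepsilon$ and the inverse failure probability.

## 2 Gradient-Vector Products

**Definition 1.** *A convex differentiable function $f$ is* regular *on a convex set if, on that set,*
$$\|\nabla f(X)\|_2\le G,\qquad\|\nabla f(X)-\nabla f(X')\|_2\le\beta\|X-X'\|_*.$$

- *Class (I) consists of the instances of (1) in which each $f_t$ is regular on the feasible set and $\|\nabla f_t(X)-\nabla f_s(X)\|_2\le L|t-s|$ there.*
- *Class (II) consists of the instances of (2) in which $f$ is regular on the unit nuclear norm ball.*
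- *Class (III) consists of the instances in (II) in which $f$ is convex on all of $\mathbb R^{n\times n}$ and $\|\nabla f(Z)-\nabla f(Z')\|_F\le\beta\|Z-Z'\|_F$ everywhere.*

**Definition 2.** *A* product *returns $\nabla f_t(X)v$ for any chosen $t$, vector $v$, and $X$ in the domain of $f_t$. For Problem (2), it returns $\nabla f(Z)v$ or $\nabla f(Z)^\top v$. A* path algorithm *sees the instance only through products. With probability at least $2/3$, its output must specify, simultaneously for all $t\in[0,1]$, a feasible matrix whose value is within $\varepsilon$ of the optimum. Its cost is its worst-case number of products.*

For Problem (1), the duality gap $g(X)=\lambda_{\max}(-\nabla f(X))+X\bullet\nabla f(X)$ bounds the error in objective value. Our lower bounds therefore apply to gap-certified paths as well.

We use the standard lift of Problem (2) [Jaggi and Sulovský, 2010]. As $X$ ranges over the positive semidefinite $2n\times2n$ matrices of trace $t$, twice its upper right block $X_{12}$ ranges over the nuclear norm ball of radius $t$. The function $X\mapsto f(2X_{12})$ is regular if $f$ is, and one of its products costs two products for $f$.

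The next lemma is the known analysis of Hazan's method [Hazan, 2008, Jaggi, 2013]. We include it to account for the cost of evaluating the gap.

**Lemma 3.** *Let $f$ be regular on the feasible set of (1), and let $0<p<1/2$. With probability at least $1-p$, a feasible $X$ with $g(X)\le\varepsilon/2$ can be found with $O\big(Q\log\frac{n\beta}{\varepsilon p}\big)$ products.*

*Proof.* Let $\zeta=\varepsilon/80$, $K=\lceil400\beta/\varepsilon\rceil$ and $\gamma_k=2/(k+2)$. Iterate $X_{k+1}=(1-\gamma_k)X_k+\gamma_kv_kv_k^\top$, where the unit vector $v_k$ minimizes $v^\top\nabla f(X_k)v$ up to $\zeta$. Lanczos finds $v_k$ with failure probability $p'$ using $O(\sqrt{G/\zeta}\log(n/p'))$ products [Kuczyński and Woźniakowski, 1992]. Take $p'=p/(4K)$. Smoothness gives
$$f(X_{k+1})\le f(X_k)-\gamma_k(g(X_k)-\zeta)+2\beta\gamma_k^2.$$
By induction, the error of $X_k$ is at most $\zeta+8\beta/(k+2)$ for $k\ge1$. Summing the display over $K\le k<2K$ bounds the average gap of these iterates by $4.5\zeta+24\beta/K\le\varepsilon/8$. So at least half of them have gap at most $\varepsilon/4$.

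Since $X_k$ has rank below $2K$, its gap can be evaluated up to $\zeta$ with $O(K)$ further products. Return the best of $O(\log(1/p))$ iterates sampled from this range. □

**Corollary 4.** *There are path algorithms of cost $O\big(\frac L\varepsilon Q\log\frac{2nL\beta}{\varepsilon^2}\big)$ for class (I) and $O\big(\sqrt{\beta/\varepsilon}\,Q\log\frac{2n\beta}\varepsilon\big)$ for class (II). The first keeps the duality gap at most $\varepsilon$.*

*Proof.* In class (I), the gap of a fixed matrix is $2L$-Lipschitz in $t$. Apply Lemma 3 on a grid of spacing $\varepsilon/(4L)$. This is the scheme of Giesen et al. [2012a] with its worst-case step length.

In class (II), use spacing $\sqrt{\varepsilon/\beta}$ and interpolate linearly. If $Z^*$ is optimal at $t>0$, then $sZ^*/t$ is feasible at $s$, and $s\mapsto f(sZ^*/t)$ has a $\beta$-Lipschitz derivative. So the interpolant of the optimal values at the two neighboring grid points exceeds $f(Z^*)$ by at most $\varepsilon/8$. Convexity of $f$ finishes the proof. □

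## 3 Lower Bounds for Solution Paths

Our instances hide a single random unitary matrix $U$. We first show that vectors almost fixed by $U$ are expensive. We then build an objective whose path reveals many of them.

### 3.1 Almost Fixed Vectors

**Lemma 5.** *Let $U$ be a Haar distributed $d\times d$ unitary matrix. Suppose a randomized procedure makes at most $T$ adaptive queries $x\mapsto Ux$ or $x\mapsto U^*x$. Let $\mathcal X$ be the complex span of the queries to $U$ and the answers from $U^*$. For $0<\sigma<1$, let $\nu$ be the largest dimension of a real subspace of $\mathcal X$ on which $\|x-Ux\|\le\sigma\|x\|$. Then*
$$\mathbb E\,\nu\le4\sigma T.$$

*Proof.* Let $V$ equal $U$ on $\mathcal X$ and zero on $\mathcal X^\perp$. Put $\rho=1-\sigma$ and $R=(I-\rho V)^{-1}$. We claim that $R$ is a martingale as the queries proceed.

By invariance of Haar measure and induction, given the history, $U$ restricts to a uniformly random isometry $\mathcal X^\perp\to(U\mathcal X)^\perp$. An informative query to $U$ amounts to a unit vector $q\perp\mathcal X$. Its answer $a$ is uniform on the unit sphere of $(U\mathcal X)^\perp$, and $V$ becomes $V+aq^*$. Since $\|V+zaq^*\|_2\le\max(1,|z|)$, the function
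$$z\mapsto\big(I-\rho(V+zaq^*)\big)^{-1}$$
is holomorphic near the closed unit disk. The phase of $a$ is uniform, so the conditional mean of the new resolvent is the value at $z=0$. A query to $U^*$ adds a term $qa^*$ and is handled in the same way. Initially $V=0$, so $\mathbb E R=I$ at the end.

Let $\Pi=VV^*$, a projector of rank at most $T$. The classical Poisson kernel identity reads
$$R+R^*-I=R(I-\rho^2\Pi)R^*.$$
Taking traces and expectations gives
$$d=(1-\rho^2)\,\mathbb E\|RV\|_F^2+\mathbb E\|R(I-\Pi)\|_F^2.$$
Since $(I-\Pi)R=I-\Pi$, the last term is at least $d-T$. Hence $(1-\rho^2)\,\mathbb E\|RV\|_F^2\le T$.

For $x$ in the subspace that defines $\nu$, put $y=(I-\rho V)x$. Then $\|y\|\le\sigma(1+\rho)\|x\|=(1-\rho^2)\|x\|$, while $\|RVy\|=\|Vx\|=\|x\|$. As a real-linear map, $RV$ therefore has $\nu$ singular values of size at least $1/(1-\rho^2)$. Thus $\nu\le2(1-\rho^2)^2\|RV\|_F^2$, and $\mathbb E\nu\le2(1-\rho^2)T\le4\sigma T$. □

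From now on we identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $U$ is orthogonal. Fix $m$ real coordinates, called *ports*, and let $E:\mathbb R^m\to\mathbb R^{2d}$ be their inclusion.

**Lemma 6.** *Let $0<\tau\le1/2$ and $d\ge Cm/\tau$. With probability at least $0.99$, both of the following hold.*

*(a) For every $y\in\mathbb R^m$ there is an $x$ with $E^\top x=y$, $\ \|x\|^2\le4\|y\|^2/\tau$ and $\|x-Ux\|^2\le8\tau\|y\|^2$.*

*(b) Every $x$ satisfies $\|E^\top x\|^2\le\tau\|x\|^2+\|x-Ux\|^2/\tau$.*

*Proof.* Let $\rho=1-\tau$ and
$$M=\tau^2I+\rho(I-U)^\top(I-U),\qquad H=(1-\rho^2)M^{-1}=\sum_{k\in\mathbb Z}\rho^{|k|}U^k.$$
We first show that $\|E^\top HE-I\|_2\le1/2$ with probability at least $0.99$.

Let $\eta$ be the complex trace of $H$ divided by $d$. The complex traces of $U^k$, $k\ge1$, are orthogonal random variables with second absolute moments $\min(k,d)$ [Diaconis and Evans, 2001]. So $\mathbb E(\eta-1)^2\le4/(d\tau)^2$, and $|\eta-1|\le1/20$ with probability at least $0.995$.

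Condition on such a spectrum. The eigenbasis of $U$ is still Haar distributed, so for a fixed unit $y$ the vector $Ey$ is uniform on the sphere relative to that basis. The function $u\mapsto\|H^{1/2}u\|$ is $\sqrt{2/\tau}$-Lipschitz and has mean square $\eta$. By concentration on the sphere [Vershynin, 2018, Section 5.1], it is within $1/20$ of $\sqrt\eta$ except with probability $2e^{-cd\tau}$. A union bound gives $|y^\top E^\top HEy-1|\le1/4$ on a $1/4$-net of size $9^m$, which proves the claim.

For (a), take $x=HE(E^\top HE)^{-1}y$. Then $x^\top Mx=(1-\rho^2)\,y^\top(E^\top HE)^{-1}y\le4\tau\|y\|^2$, and both bounds follow.

For (b), use $\|E^\top x\|^2\le\|E^\top M^{-1}E\|_2\,x^\top Mx$ and $\|E^\top M^{-1}E\|_2\le\frac{3/2}{1-\rho^2}\le1/\tau$. □

### 3.2 An Objective with Many Hidden Solutions

Let $J\ge1$ be an integer and assume $\varepsilon\le c\beta$. Set
$$G_0=G/20,\qquad\beta_0=\beta/20,\qquad\tau=\sqrt{\varepsilon/G_0},\qquad\kappa=160,\qquad\sigma=512\kappa^2\tau.$$
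Let $r$ be the largest even integer not exceeding $\beta_0/(51200\,\varepsilon)$. Take $m=Jr$ and $d=\lceil Cm/\tau\rceil$, so that $d=\Theta(JQ)$. For small $c$ we have $r\ge2$ and $\sigma\le1/(128\kappa)$. Let $\mathcal E$ be the event that Lemma 6 holds for both $\tau$ and $\sigma$. It has probability at least $0.98$.

Split the ports into $J$ groups of size $r$, with coordinate projectors $\Pi_1,\dots,\Pi_J$ on $\mathbb R^m$. Let $D$ be diagonal, with entries $\sqrt\tau$ on the ports and $1$ elsewhere. Define
$$A=\tfrac14D(I-U)^\top(I-U)D,\qquad 0\preceq A\preceq I.$$
A product with $A$ takes two of the queries in Lemma 5.

Let $n\ge2d+J+1$. For $X\in\mathbb S^{n\times n}$, let $\bar X$ be its leading $2d\times2d$ block, and let $\alpha_1,\dots,\alpha_J$ be its next $J$ diagonal entries. The last diagonal entry serves to absorb unused trace. Define
$$h(X)=G_0\,A\bullet\bar X+\frac{\beta_0}2\Big\|E^\top\bar XE-\frac1r\sum_{j}\alpha_j\Pi_j\Big\|_F^2. \tag{3}$$
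This is a convex quadratic that is nonnegative for $X\succeq0$. The linear map inside the norm has operator norm at most $\sqrt2$. So $\nabla h$ is $2\beta_0$-Lipschitz in the Frobenius norm, and $\|\nabla h(X)\|_2\le G_0+2\beta_0$ whenever $\|X\|_*\le1$.

Each $\alpha_j$ acts as a switch: raising this one entry demands a solution of rank about $r$ on the $j$-th group of ports. This is how a rank-one change of the gradient of size $O(\varepsilon)$ will force $\Omega(r)$ new vectors.

**Definition 7.** *A matrix $X$ is $j$-good if $X\succeq0$, $\ \operatorname{Tr}X\le1$, $\ \alpha_j\ge1/40$ and $h(X)\le2\varepsilon$.*

**Lemma 8.** *(a) On $\mathcal E$, for all $j$ and $0\le6a\le t\le1$, there is an $X\succeq0$ with $\operatorname{Tr}X=t$, $\ \alpha=ae_j$ and $h(X)\le\varepsilon$.*

*(b) Suppose a procedure makes at most $T$ products with $A$. If, with probability at least $1/2$, the event $\mathcal E$ holds and the procedure outputs a $j$-good matrix for every $j$, then $T=\Omega(JQ)$.*

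*Proof.* (a) For a port $i$, apply Lemma 6(a) to $y=\sqrt\tau e_i$ and put $v_i=D^{-1}x$. Then $E^\top v_i=e_i$, $\ \|v_i\|^2\le5$ and $v_i^\top Av_i\le2\tau^2$. Take $X$ block diagonal with $\alpha=ae_j$ and $\bar X=\frac ar\sum_iv_iv_i^\top$, where $i$ runs over group $j$. This uses trace at most $6a$, and the last diagonal entry takes the rest. The second term of (3) vanishes, and the first is at most $2aG_0\tau^2\le\varepsilon$.

(b) Let $X$ be $j$-good, and let $X_j$ be its block on port group $j$. By (3), $\|X_j-(\alpha_j/r)I\|_F^2\le4\varepsilon/\beta_0$. So at most $(80r)^2\cdot4\varepsilon/\beta_0\le r/2$ eigenvalues of $X_j$ are below $1/(80r)$.

Choose $r/2$ orthonormal eigenvectors $u_i$ of $X_j$ with eigenvalues $\lambda_i\ge1/(80r)$. View them in $\mathbb R^{2d}$ and put $w_i=\bar Xu_i/\lambda_i$, so that $u_i^\top w_i=1$. The vectors $\bar X^{1/2}u_i/\sqrt{\lambda_i}$ are orthonormal, which gives
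$$\sum_iw_iw_i^\top\preceq80r\sum_i\lambda_iw_iw_i^\top\preceq80r\,\bar X.$$
Collect the vectors $w_i$ of all groups as the $k=m/2$ columns of a matrix $W$. From $\operatorname{Tr}\bar X\le1$ and $A\bullet\bar X\le2\tau^2$ we get
$$\|W\|_F^2\le\kappa k,\qquad\|(I-U)DW\|_F^2\le8\kappa k\tau^2.$$
Moreover $\|E^\top W\|_*\ge k$, because all $k$ vectors $u_i$ are orthonormal and supported on the ports.

If $p$ singular values of $E^\top W$ are at least $1/2$, then $k\le k/2+\sqrt{p\kappa k}$, so $p\ge k/(4\kappa)$. At most $k/(8\kappa)$ singular values of $(I-U)DW$ exceed $8\kappa\tau$. Hence there is a subspace of $\mathbb R^k$ of dimension at least $k/(8\kappa)$ such that, for each of its unit vectors $z$, the vector $x=DWz$ satisfies
$$\|E^\top x\|^2\ge\tau/4,\qquad\|x-Ux\|\le8\kappa\tau.$$
Lemma 6(b), applied with $\sigma$, gives $\tau/4\le\sigma\|x\|^2+\tau/8$. Therefore $\|x\|\ge1/(64\kappa)$ and $\|x-Ux\|\le\sigma\|x\|$.

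The matrix $W$ is computed from the outputs alone. Let the procedure finish by querying $U$ on the $k$ columns of $DW$, whenever $W$ is defined. Then $\nu\ge k/(8\kappa)$ with probability at least $1/2$, and Lemma 5 yields
$$\frac k{16\kappa}\le4\sigma(2T+k).$$
As $\sigma\le1/(128\kappa)$, we obtain $T\ge k/(256\kappa\sigma)=\Omega(m/\tau)=\Omega(JQ)$. □

### 3.3 Lipschitz Families

**Theorem 9.** *Let $\varepsilon\le c\min(\beta,L)$, $\ \beta\le G$ and $n\ge C(L/\varepsilon)Q$. Every path algorithm for class (I) needs*
$$\Omega\Big(\frac L\varepsilon\cdot\frac\beta\varepsilon\cdot\sqrt{\frac G\varepsilon}\Big)$$
*products. This holds even for quadratic $f_t$ whose gradient is $\beta$-Lipschitz in $X$ in the Frobenius norm and $L$-Lipschitz in $t$ in the nuclear norm.*

*Proof.* Let $J=\lfloor L/(200\varepsilon)\rfloor$ and $b_j(t)=\max(0,1-|Jt-j|)$. Define
$$f_t(X)=h(X)+200\varepsilon\sum_j\big(\alpha_j-b_j(t)/6\big)^2. \tag{4}$$
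The gradient is $(2\beta_0+400\varepsilon)$-Lipschitz in $X$, and its spectral norm on the feasible set is at most $G_0+2\beta_0+400\varepsilon$. Since $\|b(t)-b(s)\|_1\le2J|t-s|$, it is $(400\varepsilon J/3)$-Lipschitz in $t$ in the nuclear norm. So the instance has the stated properties for every $U$. Each of its products can be simulated with one product with $A$.

On $\mathcal E$, Lemma 8(a) with $a=1/6$ and trace $1$ shows that the optimum at $t=j/J$ is at most $\varepsilon$. An $\varepsilon$-optimal $X$ at this parameter therefore has $h(X)\le2\varepsilon$ and $\alpha_j\ge1/6-1/10$, so it is $j$-good. The algorithm succeeds and $\mathcal E$ holds with probability at least $2/3-0.02>1/2$. Apply Lemma 8(b). □

**Optimality.** In this range of $n$, Corollary 4 matches Theorem 9 up to a factor $O(\log n)$. The nuclear norm dominates the Frobenius norm, so the hard instances satisfy the Lipschitz assumption in the form used by Giesen et al. [2012a].

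Everything in (4) except $A$ may be revealed to the algorithm. In particular, function values are free at matrices whose range is spanned by earlier query vectors. Warm starts, line searches and full reoptimization over the vectors queried so far are thus all covered. Function values at arbitrary matrices are outside the model.

## 4 Applications to Regularization Paths

The following lemma transfers our construction to Problem (2).

**Lemma 10.** *Let $F$ be convex on $\mathbb S^{n\times n}$, with $\|\nabla F\|_2\le G/2$ on the unit nuclear norm ball, and put*
$$f(Z)=F\big((Z+Z^\top)/2\big)-(G/2)\operatorname{Tr}Z.$$
*From an $\varepsilon$-optimal solution $Z$ of (2) at $t$, one obtains without further products an $\varepsilon$-optimal solution of $\min\{F(X):X\succeq0,\ \operatorname{Tr}X=t\}$.*

*Proof.* Let $S=(Z+Z^\top)/2$. Its positive part has trace at most $t$. Obtain $X$ from this positive part by raising one diagonal entry until the trace is $t$. Then $X-S\succeq0$, so $\|X-S\|_*=t-\operatorname{Tr}Z$. The gradient bound now gives $f(X)\le f(Z)$. All positive semidefinite matrices of trace $t$ are feasible for (2), and $f-F$ is constant on them. □

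### 4.1 Losses That Are Smooth in the Nuclear Norm

The loss may no longer depend on $t$, so we let the trace select the switch.

**Theorem 11.** *Let $\varepsilon\le c\beta$, $\ \beta\le G$ and $n\ge C\sqrt{\beta/\varepsilon}\,Q$. Every path algorithm for class (II) needs $\Omega(\sqrt{\beta/\varepsilon}\,Q)$ products, even for quadratic losses.*

*Proof.* Let $J=\lfloor\sqrt{\beta_0/\varepsilon}/60\rfloor$ and $\theta_i=i/(4J)$. Apply Lemma 10 to $F=h+\beta_0s$, where
$$s(X)=\sum_i\theta_i^2\alpha_i+\Big(\sum_i\alpha_i-\frac1{20}\Big)^2+\Big(\sum_i\theta_i\alpha_i+\frac12-\operatorname{Tr}X\Big)^2.$$
On the unit nuclear norm ball, $\|\nabla s\|_2\le6$, and $\nabla s$ is $4$-Lipschitz from the nuclear to the spectral norm. Thus $\|\nabla F\|_2\le G_0+8\beta_0\le G/2$, and the resulting loss lies in class (II). Each of its products takes one product with $A$.

Put $a_j=1/20+\theta_j^2/2\le1/12$ and $t_j=1/2+\theta_j(1+a_j)\in[1/2,1]$. When $\operatorname{Tr}X=t_j$, expanding the squares gives
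$$s(X)=s_j+\sum_i(\theta_i-\theta_j)^2\alpha_i+\Big(\sum_i\alpha_i-a_j\Big)^2+\Big(\sum_i\theta_i\alpha_i-a_j\theta_j\Big)^2,$$
with the constant $s_j=\theta_j^2(1+a_j)+\theta_j^4/4$.

On $\mathcal E$, Lemma 8(a) with $a=a_j$ gives a positive semidefinite matrix of trace $t_j$ with $F\le\beta_0s_j+\varepsilon$. So the matrix $X$ that Lemma 10 extracts from a correct path at $t_j$ satisfies $h(X)+\beta_0(s(X)-s_j)\le2\varepsilon$. All terms are nonnegative. Hence $h(X)\le2\varepsilon$, and
$$\sum_{i\ne j}\alpha_i\le\frac{32J^2\varepsilon}{\beta_0}\le0.01,\qquad\Big|\sum_i\alpha_i-a_j\Big|\le\sqrt{2\varepsilon/\beta_0}\le0.01.$$
It follows that $\alpha_j\ge0.03$, so $X$ is $j$-good. Apply Lemma 8(b). □

Corollary 4 again matches this bound up to $O(\log n)$.

### 4.2 Matrix Completion and Frobenius-Smooth Losses

The last construction contains the term $(\operatorname{Tr}X)^2$, whose Frobenius smoothness grows with $n$. We now show that such growth is necessary.

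Class (III) includes matrix completion with the squared loss. For observed entries $Y_\Omega$ and radii up to $t_{\max}$, take $f(Z)=\frac12\|(t_{\max}Z-Y)_\Omega\|_F^2$. Then $\beta=t_{\max}^2$ and $G=t_{\max}\|Y_\Omega\|_2+t_{\max}^2$ are valid constants. Rectangular matrices are padded with zeros.

The idea is to solve the least regularized problem first and use its gradient as a preconditioner for all the others. By Frobenius smoothness, the remaining gradient differences can be sampled cheaply. The sampler combines randomized low-rank approximation [Halko et al., 2011] with the multilevel debiasing of Rhee and Glynn [2015].

**Lemma 12.** *Let $\Delta\in\mathbb S^{n\times n}$, $n\ge2$, be accessible through matrix-vector products.*

*(a) With $2b$ products one can compute a symmetric $S_b$ of rank at most $2b$ such that $\mathbb E\|\Delta-S_b\|_2^2\le C\|\Delta\|_F^2/b$.*

*(b) One can compute a symmetric $\hat\Delta$ with $\mathbb E\hat\Delta=\Delta$ and $\mathbb E\|\hat\Delta\|_2^2\le C\|\Delta\|_F^2\log n$. Its expected rank and expected number of products are $O(\log n)$.*

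*Proof.* (a) Let $\Gamma$ be a standard Gaussian $n\times b$ matrix, and let $\Pi$ project onto the range of $\Delta\Gamma$. Put $S_b=(\Delta\Pi+\Pi\Delta)/2$. By [Liaw et al., 2017, Theorem 1.4], for a set $\mathcal T$ of Gaussian width $w$ and radius $\varrho$,
$$\sup_{x\in\mathcal T}\big|\|\Gamma^\top x\|-\sqrt b\,\|x\|\big|\le C(w+u\varrho)$$
with probability at least $1-e^{-u^2}$. Let $\mathcal T$ be the image of the unit ball under $\Delta$, so that $w,\varrho\le\|\Delta\|_F$. If $\Pi v=0$, then $\Gamma^\top\Delta v=0$. Hence $\|\Delta(I-\Pi)\|_2\le C(1+u)\|\Delta\|_F/\sqrt b$ with the same probability. Integrating the tail proves (a).

(b) For $b\ge n$ we have $S_b=\Delta$ almost surely. Set $S_{1/2}=0$. For each $0\le l\le\lceil\log_2n\rceil$, return $2^{l+1}(S_{2^l}-S_{2^{l-1}})$ with probability $2^{-l-1}$. With the remaining probability return $0$. The mean telescopes to $\Delta$. Each level contributes $O(\|\Delta\|_F^2)$ to the second moment and $O(1)$ to the expected rank and cost. □

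Lift an instance of class (III) and divide the objective, $G$ and $\varepsilon$ by $2\beta$. We obtain a convex function on symmetric matrices, again called $f$, whose gradient is $1$-Lipschitz in the Frobenius norm. Now $\varepsilon\le1/2\le G$ and $Q=\Theta(\varepsilon^{-1}\sqrt{G/\varepsilon})$.

Lemma 3 and one more Lanczos run give a matrix $X_0\succeq0$ of trace $1$ and a number $\lambda_0$ with
$$\nabla f(X_0)+\lambda_0I\succeq0,\qquad\lambda_0+\nabla f(X_0)\bullet X_0\le\varepsilon. \tag{5}$$
For $\lambda=\lambda_0+\delta$ with $\delta\ge0$, consider minimizing $F_\lambda(X)=f(X)+\lambda\operatorname{Tr}X$ over all $X\succeq0$. Convexity and (5) give
$$F_\lambda(X)-F_\lambda(X_0)\ \ge\ \nabla F_\lambda(X_0)\bullet X-\delta-\varepsilon\ \ge\ \delta\operatorname{Tr}X-\delta-\varepsilon.$$
So $X_0$ is $(\delta+\varepsilon)$-optimal for $F_\lambda$. If $\delta\ge\varepsilon$, a minimizer $X^*$ exists and satisfies
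$$\operatorname{Tr}X^*\le2,\qquad\nabla F_\lambda(X_0)\bullet X^*\le2\delta. \tag{6}$$

The next lemma says that the problems become cheaper as $\lambda$ moves away from $\lambda_0$. Its proof uses stochastic mirror descent [Lan, 2012] with snapshots as in [Johnson and Zhang, 2013].

**Lemma 13.** *Given (5), let $\varepsilon\le\delta\le3$ and $0<p<1/2$. With probability at least $1-p$, an $\varepsilon$-optimal matrix for $F_{\lambda_0+\delta}$ can be found with $\tilde O(\varepsilon^{-1}\sqrt{G/\delta})$ products.*

*Proof.* Write $F=F_{\lambda_0+\delta}$ and $\ell=\log(4n)$. Smoothness, convexity and the optimality of $X^*$ give the standard inequality
$$\|\nabla f(X)-\nabla f(X^*)\|_F^2\le2\big(F(X)-F(X^*)\big)\qquad(X\succeq0). \tag{7}$$
It suffices to turn an $\eta$-optimal $Y$, where $\varepsilon\le\eta\le2\delta$, into an $\eta/2$-optimal matrix. We start from $Y=X_0$ and repeat this $O(\log(1/\varepsilon))$ times.

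*Preconditioning.* By (7), $\Delta=\nabla f(Y)-\nabla f(X_0)$ has $\|\Delta\|_F\le4\sqrt\delta$. Lemma 12(a) with $b=\lceil C/\delta\rceil$ gives an explicit $S$ with $\|\Delta-S\|_2\le\delta/2$, with probability at least $0.9$. Assume this holds, and let
$$P=\nabla F(Y)-S=\nabla F(X_0)+(\Delta-S).$$
By (5) and (6), $\frac\delta2I\preceq P\preceq CG\,I$ and $P\bullet X^*\le3\delta$.

Let $\xi=10^{-4}\varepsilon$. Chebyshev approximation of $x^{-1/2}$ on $[\delta/2,CG]$ gives a polynomial $W$ in $P$, of degree $\tilde O(\sqrt{G/\delta})$, with
$$\|WPW-\tfrac\delta4I\|_2\le\xi.$$
Then $\|W\|_2\le1$ and $W^{-2}\preceq5P/\delta$. So $R^*=W^{-1}X^*W^{-1}$ lies in $\mathcal K=\{R\succeq0:\operatorname{Tr}R\le15\}$, and it minimizes $\Phi(R)=F(WRW)$ there. The function $\Phi$ is $1$-smooth in the Frobenius norm, hence also in the nuclear norm.

*Descent.* Let $\omega(R)$ be $C\ell$ times the squared Schatten $(1+1/\ell)$-norm. It is $1$-strongly convex with respect to the nuclear norm [Ball et al., 1994], and it is $O(\ell)$ on $\mathcal K$. Let $B_\omega$ be its Bregman divergence. Starting from $R_0=0$, put
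$$\Delta_k=\nabla f(WR_kW)-\nabla f(Y),\qquad H_k=\tfrac\delta4I+W(S+\hat\Delta_k)W,$$
$$R_{k+1}=\arg\min_{R\in\mathcal K}\ \gamma H_k\bullet R+B_\omega(R,R_k),$$
where $\hat\Delta_k$ comes from Lemma 12(b) and $\gamma\le1/2$.

Let $N_k=H_k-\nabla\Phi(R_k)$ and $e_k=\Phi(R_k)-\Phi(R^*)$. Smoothness and the three-point inequality for $B_\omega$ give
$$e_{k+1}\le\frac{B_\omega(R^*,R_k)-B_\omega(R^*,R_{k+1})}\gamma+\gamma\|N_k\|_2^2+N_k\bullet(R^*-R_k).$$
Here $N_k=(\frac\delta4I-WPW)+W(\hat\Delta_k-\Delta_k)W$. Given the past, the mean of $N_k$ has spectral norm at most $\xi$. By (7), $\|\Delta_k\|_F^2\le4(e_k+\eta)$, so the conditional mean of $\|N_k\|_2^2$ is at most $2\xi^2+C\ell(e_k+\eta)$. Also $e_0\le\frac12\|X^*\|_F^2\le2$, because $\nabla F(X^*)\bullet X^*=0$. Summing over $K$ steps, $\Sigma=\sum_{k=1}^K\mathbb Ee_k$ satisfies
$$\Sigma\le C\ell/\gamma+C\gamma\ell\,(2+\Sigma+K\eta)+31K\xi.$$
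Choose $\gamma=c/\ell$ with $c$ small, and then $K=\lceil C'\ell^2/\varepsilon\rceil$ with $C'$ large. This gives $\Sigma/K\le\eta/40$. By convexity and Markov's inequality, the average of $WR_1W,\dots,WR_KW$ is $\eta/4$-optimal with probability at least $0.9$.

*Cost.* Let $\mathcal V_k$ be the sum of the ranges of $WS,W\hat\Delta_0,\dots,W\hat\Delta_k$. By induction, the range of $R_{k+1}$ lies in $\mathcal V_k$. Indeed, $\gamma H_k-\nabla\omega(R_k)$ is a positive multiple of $I$ plus a symmetric matrix with range in $\mathcal V_k$. Compressing $R$ to $\mathcal V_k$ therefore does not increase the objective of the step, whose minimizer is unique.

So all matrices $H_k$ and $WR_kW$ can be formed explicitly by applying $W$ twice to bases of the ranges of $S$ and the $\hat\Delta_k$. These are $O(1/\delta+K\ell)=\tilde O(1/\varepsilon)$ vectors in expectation, and each costs $\tilde O(\sqrt{G/\delta})$ products. Abort the run if the total size of its sketches exceeds ten times its expectation.

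*Success probability.* A run succeeds with probability at least $0.7$. Perform logarithmically many independent runs, and discard outputs of trace above $15$. Merge the rest one at a time by minimizing $F$ along line segments. All these matrices have rank $\tilde O(1/\varepsilon)$, so a directional derivative costs $\tilde O(1/\varepsilon)$ products. Bisection on its sign, for logarithmically many steps per segment, gives a matrix whose value exceeds that of the best output by at most $\eta/4$. □

The path algorithm uses a quadratically spaced grid of penalties and refines it where the trace changes quickly.

**Algorithm 1** Regularization Path for Class (III)

1. Compute $X_0$ and $\lambda_0$ as in (5). Let $N=\lceil\varepsilon^{-1/2}\rceil$ and $\lambda_i=\lambda_0+\varepsilon i^2$.
2. For $0<i<N$, compute an $\varepsilon$-optimal $X_i$ for $F_{\lambda_i}$ by Lemma 13. Set $X_N=0$, $\ t_i=\operatorname{Tr}X_i$ and $d_i=t_i-t_{i+1}$.
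3. For each $i$ with $d_i>0$, cut $[t_{i+1},t_i]$ into $\lceil(2i+1)d_i\rceil$ equal parts.
4. For each inner cut point $s$, bisect over $\{\lambda_i,\lambda_i+\varepsilon,\dots,\lambda_{i+1}\}$, using Lemma 13. This finds neighbors $a$ and $a+\varepsilon$ whose computed solutions have trace at least $s$ and at most $s$, respectively. Store their convex combination of trace $s$.
5. For $t\in[0,1]$, choose a part containing $t$. Return the convex combination of trace $t$ of the matrices at its endpoints.

**Theorem 14.** *Let $\varepsilon\le\beta\le G$. Algorithm 1, run with $\varepsilon/4$ in place of $\varepsilon$, is a path algorithm for class (III) of cost $\tilde O(Q)$. Conversely, if $\varepsilon\le c\beta$ and $n\ge CQ$, then $\Omega(Q)$ products are needed in class (III) even for the single value $t=1$.*

*Proof.* Assume that step 1 and all calls to Lemma 13 succeed. There are polynomially many calls in $1/\varepsilon$, so this can be ensured with probability $2/3$ at logarithmic cost. The algorithm aborts if it exceeds the budget derived below.

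*Accuracy.* The matrix $X_N=0$ is optimal for $F_{\lambda_N}$, since $\nabla F_{\lambda_N}(0)\succeq(\varepsilon N^2-\|X_0\|_F)I\succeq0$. Thus every $X_i$ is $\varepsilon$-optimal for $F_{\lambda_i}$. As $t_0=1$ and $t_N=0$, the parts cover $[0,1]$. As $d_0\le1$, step 4 occurs only for $i\ge1$.

By the trace bound in (6), an $\varepsilon$-optimal matrix for $F_{a+\varepsilon}$ is $3\varepsilon$-optimal for $F_a$. So the two endpoint matrices of a part are $3\varepsilon$-optimal for some penalties $\lambda,\lambda'\in[\lambda_i,\lambda_{i+1}]$. Their traces $s,s'$ differ by at most $1/(2i+1)$, whence $|\lambda-\lambda'|\,|s-s'|\le\varepsilon$.

Let $\varphi(t)$ be the optimal value of (2). The values of $f$ at the endpoint matrices are at most $\varphi(t)+\lambda(t-s)+3\varepsilon$ and $\varphi(t)+\lambda'(t-s')+3\varepsilon$. For $t=ws+(1-w)s'$, the returned matrix therefore has value at most
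$$\varphi(t)+3\varepsilon+w(1-w)(\lambda-\lambda')(s'-s)\le\varphi(t)+4\varepsilon.$$

*Cost.* Adding the near-optimality inequalities of $X_i$ and $X_{i+1}$ gives $(\lambda_{i+1}-\lambda_i)(t_{i+1}-t_i)\le2\varepsilon$, that is, $d_i\ge-2/(2i+1)$. Since $\sum_id_i=1$, the positive parts $d_i^+$ sum to $O(\log N)$. For $i\ge1$, the algorithm solves $\tilde O(1+id_i^+)$ problems with penalty in $[\lambda_i,\lambda_{i+1})$. Each has $\varepsilon i^2\le\delta\le3$ and so costs $\tilde O(Q/i)$. The total is
$$\tilde O(Q)\Big(1+\sum_{i=1}^{N-1}\big(1/i+d_i^+\big)\Big)=\tilde O(Q).$$

*Lower bound.* Return to the original scaling. Apply Lemma 10 to the function (4) with $J=1$ and $t=1$. The resulting loss lies in class (III). As in Theorem 9, on $\mathcal E$ an $\varepsilon$-optimal solution yields a $1$-good matrix, and Lemma 8(b) applies. □

## 5 Conclusions

For general Lipschitz families in high dimension, the costs of path updates, rank-one steps and Lanczos iterations do multiply. No algorithm based on gradient-vector products improves on their combination by more than a logarithmic factor. The same holds, with fewer updates, for regularization paths of losses that are smooth in the nuclear norm. For Frobenius-smooth losses, the whole path and a single solution have the same worst-case number of products up to logarithmic factors.

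Several questions remain. We have not determined the logarithmic factors, and our hard instances are general quadratics and not matrix completion problems. Algorithm 1 guarantees the objective value but not the duality gap, and it performs low-rank linear algebra that our model does not charge for. We have not tested whether its savings carry over to running time.
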